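# A short convergence proof for the halfspace-relaxation projection method for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given nonempty closed convex sets $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ and a real $m\times n$ matrix $A$, the split feasibility problem (SFP) asks for a point of $C$ that $A$ maps into $Q$. Qu and Xiu proved that their halfspace-relaxation projection method converges to a solution, provided that one exists and that $C\times Q$ is given as the zero sublevel set of a finite convex function. We give a short, self-contained proof of this theorem, with the same algorithm, hypotheses and parameter ranges. Two elementary inequalities show directly that a limit point solves the problem. No variational inequality for the limit, comparison of projected steps of different lengths, or bound on subgradients is needed.

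*Keywords:* Split feasibility problem; Halfspace-relaxation projection method; Fejér monotonicity; Full convergence

## 1. Introduction

A treatment plan in intensity-modulated radiation therapy has to meet constraints both on the beam intensities and on the resulting dose, which depends linearly on them [3]. The basic model for this situation is the split feasibility problem (SFP) of Censor and Elfving [4]:
$$
\text{find } x\in C \text{ such that } Ax\in Q .
$$
Here $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ are nonempty closed convex sets, and $A$ is a real $m\times n$ matrix.

In [2], Byrne introduced the CQ algorithm, which projects onto $C$ and $Q$ at every step. In [16], Yang replaced these sets by halfspaces containing them, following Fukushima [6]. In [12], Qu and Xiu added an Armijo-type search. In [13], they passed to the product space and combined halfspace relaxation with a correction step of the kind studied by He [9] and by Solodov and Tseng [15]. Their main result, [13, Theorem 4.1], is that the whole sequence of iterates converges to a solution under hypotheses (H1) and (H2) below.

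The proof in [13] first shows that the distance to each solution is nonincreasing. It then shows that an accumulation point is feasible, using boundedness of subgradients, and that it satisfies a variational inequality. The last step compares projection residuals at different stepsizes and has a separate case for stepsizes tending to zero.

Later work treats related iterations. In [10], Li modified the method by choosing optimal step lengths with positive lower bounds. In [5], Dong et al. studied projection and contraction methods for the SFP. In [8], Giselsson analyzed a general forward–backward scheme with a projection correction. His theorem concerns a fixed monotone inclusion, so it does not apply directly when the halfspace changes at every step.

In this paper, we reprove the theorem for the unmodified method of [13]. The proof has three features.

1. Both stepsizes are bounded below at the outset. For an Armijo-type search with a Lipschitz gradient this is a standard device; see [12], and compare [8,10] for the correction step.
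2. The squared residual of the equation $y=Ax$ is kept in the distance estimate, whereas [13] discards it. This removes the variational inequality altogether. Keeping such a residual is familiar from the analysis of CQ-type methods [5,7,11].
3. Feasibility of the limit is obtained by evaluating the constraint function at the reflection of the projected point through the current iterate. This replaces the usual appeal to bounded subgradients, found in [13] and, for subgradient projectors, in [1, Lemma 5.1]. We do not know of an earlier use of this elementary observation.

The underlying distance estimate is that of [9,13,15].

Section 2 recalls the reformulation and the hypotheses. Section 3 proves the two inequalities. Section 4 states the algorithm and proves its convergence, and Section 5 compares the proof with the original one.

## 2. The reformulation of the SFP

As in [13], put
$$
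z=(x,y)\in\mathbb R^{n+m},\qquad \Omega=C\times Q,\qquad B=(-A,\ I),\qquad f(z)=\tfrac12\|Bz\|^2 .
$$
Then $\nabla f(z)=B^TBz$, and we write $L=\|B\|^2>0$. A point $(x,y)$ belongs to
$$
\Omega^*=\{z\in\Omega \mid Bz=0\}
$$
exactly when $x$ solves the SFP and $y=Ax$. The hypotheses of [13], assumed throughout, are the following.

**(H1)** The SFP has a solution, that is, $\Omega^*\neq\emptyset$.

**(H2)** $\Omega=\{z\mid c(z)\le 0\}$ for a convex function $c:\mathbb R^{n+m}\to\mathbb R$, and at each $z$ one can compute an element of
$$
\partial c(z)=\{\xi\mid c(u)\ge c(z)+\langle \xi,u-z\rangle \text{ for all } u\}.
$$

**Remark 2.1.** A convex function that is finite on all of a Euclidean space is continuous [14, Corollary 10.1.1]. In particular, $c$ is continuous. This is the only result that the proof quotes.

## 3. Two inequalities for the relaxed projection

Let $P_X(v)$ denote the point nearest to $v$ in a nonempty closed convex set $X$. If $p=P_X(v)$ and $u\in X$, then $\|v-p-t(u-p)\|^2$ is minimized over $t\in[0,1]$ at $t=0$. Its derivative there is nonnegative, that is,
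$$
\langle v-p,\ p-u\rangle\ge 0. \tag{1}
$$

For $z\in\mathbb R^{n+m}$ and $\xi\in\partial c(z)$, let
$$
\Omega(z,\xi)=\{u\mid c(z)+\langle\xi,u-z\rangle\le 0\}.
$$
By the definition of a subgradient, this set contains $\Omega$. It is a closed halfspace, or the whole space if $\xi=0$.

**Proposition 3.1.** *Let $z\in\mathbb R^{n+m}$, $\xi\in\partial c(z)$, $\alpha>0$ and $z^*\in\Omega^*$. Put*
$$
\bar z=P_{\Omega(z,\xi)}(z-\alpha B^TBz),\qquad e=z-\bar z,\qquad d=e-\alpha B^TBe .
$$
*Then*
$$
c(z)\le c(z+e)-c(z), \tag{2}
$$
$$
\alpha\|B\bar z\|^2\le\langle d,\ \bar z-z^*\rangle . \tag{3}
$$

**Proof.** Since $\bar z\in\Omega(z,\xi)$ and $\xi\in\partial c(z)$, we have $c(z)\le\langle\xi,e\rangle\le c(z+e)-c(z)$. This proves (2).

Next, $(z-\alpha B^TBz)-\bar z=d-\alpha B^TB\bar z$. Since $z^*\in\Omega(z,\xi)$ and $Bz^*=0$, inequality (1) gives
$$
0\le\langle d-\alpha B^TB\bar z,\ \bar z-z^*\rangle=\langle d,\ \bar z-z^*\rangle-\alpha\|B\bar z\|^2 . \qquad\square
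$$

## 4. The algorithm and its convergence

The following is Algorithm 1 of [13].

**Algorithm 1.** Fix $\gamma>0$, $l\in(0,1)$, $\theta\in(0,2)$, $\rho\in(0,1)$ and $z^0\in\mathbb R^{n+m}$. For $k=0,1,\dots$, choose any $\xi^k\in\partial c(z^k)$. Let $\alpha_k$ be the first of the numbers $\gamma,\gamma l,\gamma l^2,\dots$ for which the vectors
$$
\bar z^k=P_{\Omega(z^k,\xi^k)}\big(z^k-\alpha_k\nabla f(z^k)\big),\qquad e^k=z^k-\bar z^k
$$
satisfy
$$
\alpha_k\langle e^k,\ \nabla f(z^k)-\nabla f(\bar z^k)\rangle\le(1-\rho)\|e^k\|^2. \tag{4}
$$
Put $d^k=e^k-\alpha_k(\nabla f(z^k)-\nabla f(\bar z^k))$. If $e^k=0$, stop. Otherwise, set
$$
z^{k+1}=z^k-\gamma_kd^k,\qquad \gamma_k=\frac{\theta\rho\|e^k\|^2}{\|d^k\|^2}. \tag{5}
$$

We first check that the stepsizes exist and are bounded below. The left side of (4) equals $\alpha_k\|Be^k\|^2$, so the search ends at the latest when the trial value is at most $(1-\rho)/L$. Also, (4) can be rewritten as
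$$
\rho\|e^k\|^2\le\langle d^k,e^k\rangle, \tag{6}
$$
so $d^k\ne0$ whenever $e^k\neq0$. Finally, $d^k=e^k-\alpha_kB^TBe^k$ has norm at most $(1+\gamma L)\|e^k\|$. Thus the algorithm is well defined, and
$$
\alpha_k\ge\min\Big\{\gamma,\ \frac{l(1-\rho)}{L}\Big\},\qquad \gamma_k\ge\frac{\theta\rho}{(1+\gamma L)^2}. \tag{7}
$$

**Theorem 4.1** (Qu and Xiu [13]). *Assume (H1) and (H2). Then Algorithm 1 either stops at a point $\tilde z=(\tilde x,\tilde y)\in\Omega^*$ or generates an infinite sequence $\{z^k\}$ converging to such a point. In both cases, $\tilde x$ solves the SFP.*

**Proof.** If the algorithm stops at step $k$, then $e^k=d^k=0$. Hence (2) and (3) give $c(z^k)\le0$ and $Bz^k=0$, so $z^k\in\Omega^*$.

Suppose that it does not stop, and let $z^*\in\Omega^*$. Adding (3) and (6) gives
$$
\langle d^k,\ z^k-z^*\rangle\ge\rho\|e^k\|^2+\alpha_k\|B\bar z^k\|^2 .
$$
Therefore, by (5),
$$
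\begin{aligned}
\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2
&=\gamma_k\big(2\langle d^k,\ z^k-z^*\rangle-\theta\rho\|e^k\|^2\big)\\
&\ge\gamma_k\big((2-\theta)\rho\|e^k\|^2+2\alpha_k\|B\bar z^k\|^2\big).
\end{aligned} \tag{8}
$$
Thus $\|z^k-z^*\|$ is nonincreasing. It follows that $\{z^k\}$ is bounded and that the left side of (8) tends to zero. By (7), $e^k\to0$ and $B\bar z^k\to0$.

Take a subsequence of $\{z^k\}$ converging to a point $\tilde z$. Along it, both $\bar z^k=z^k-e^k$ and $z^k+e^k$ tend to $\tilde z$. Hence $B\tilde z=0$, while (2) and the continuity of $c$ give $c(\tilde z)\le c(\tilde z)-c(\tilde z)=0$. So $\tilde z\in\Omega^*$.

By (8) with $z^*=\tilde z$, the sequence $\|z^k-\tilde z\|$ is nonincreasing. It has a subsequence tending to zero, so $z^k\to\tilde z$. $\square$

## 5. Concluding remarks

We have proved the convergence theorem of [13] under its original hypotheses. The table shows what replaces each of the longer parts of the original argument.

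| Task | Argument in [13] | Argument here |
|---|---|---|
| The search terminates | Monotonicity of the scaled projection residual and a two-case limit argument (Lemma 3.2, Propositions 3.3 and 3.4) | $\lVert Be\rVert^2\le L\lVert e\rVert^2$ |
| A stopping point is a solution | Characterization of solutions by the relaxed residual (Proposition 3.2) | (2) and (3) with $e=0$ |
| $e^k\to0$ | Boundedness of $\{\bar z^k\}$, from nonexpansiveness of projections | (7) and (8) |
| An accumulation point lies in $\Omega$ | Continuity of $c$ and boundedness of $\partial c$ on bounded sets | Continuity of $c$ and (2) |
| An accumulation point satisfies $y=Ax$ | Comparison with the unit-step residual (Lemma 3.3), two cases for $\inf\alpha_k$, a further subsequence and a limiting variational inequality | The last term of (8) |

Proposition 3.1 and the convergence argument do not use the block form of $B$. They apply without change to any consistent system $c(z)\le0$, $Bz=0$ in a Euclidean space, with $c$ finite and convex and $B$ a nonzero matrix. Consistency is used in (3), so the proof does not address the infeasible case raised at the end of [13].
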